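# Approximate Recovery from Pooled Data by Weighted Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pooled data problem, each of $n$ agents holds a hidden bit, about $k=n^\theta$ of the bits are one, and a query returns the sum of the bits in a pool. Hahn-Klimroth, Kaaser and Rau let each agent add up the results of its queries and compare the sum with a threshold. With $(2+o(1))k\ln(n/k)$ queries, at most about $2\varepsilon k$ agents are misclassified. We ask whether a better design, or a weighted sum, can remove the logarithm.

With nonnegative weights it cannot: the best design needs $(2+o(1))(1-2\varepsilon)k\ln(n/k)$ queries to make $2\varepsilon k$ errors in expectation. With signed weights it can. We give an explicit design with $O(k/\varepsilon)$ queries on which thresholding succeeds and never produces a false positive. The design is doubly regular up to rounding and one global query. A lower bound for all designs and all weights shows that the optimal number of queries is $\Theta(k\min\{1/\varepsilon,\ln n\})$ for all small $\varepsilon\ge0$.

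## 1 Introduction

We study the *pooled data problem* with non-adaptive additive queries. There are $n$ agents, and the *ground truth* $\sigma\in\{0,1\}^n$ gives each of them an independent $\mathrm{Be}(p)$ bit. We write $k=np$. A query is a multiset of agents and returns the sum of their bits. All queries are fixed in advance, and the task is to estimate $\sigma$ with few errors from few queries.

### 1.1 Background

The simplest distributed decoder uses one round of communication. Each query sends its result to its members, and each agent compares the sum of what it receives, its *score*, with a threshold. Hahn-Klimroth, Kaaser and Rau [11] analyze this algorithm on a random doubly regular design. Without noise and for fixed accuracy, their bound is $(2+o(1))k\ln(n/k)$ queries. Their simulations show that the choice of design matters on small instances.

For $k=n^\theta$, this bound exceeds the information-theoretic requirement by a factor of order $\ln n$. The factor has a natural explanation. Agents with bit zero outnumber the others by $n/k$, so if scores are roughly Gaussian, the threshold must lie $\sqrt{2\ln(n/k)}$ standard deviations above their mean. We ask whether this obstacle survives when the design and the weights in the sum are ours to choose.

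### 1.2 Related Work

For $k=n^\theta$, exact recovery with unlimited computation takes $(2+o(1))k\ln(n/k)/\ln k=\Theta(k)$ queries [6, 7, 9]. Hahn-Klimroth and Müller [12] reach this order in polynomial time. Their decoder is sequential: earlier decisions enter the scores of later agents.

Decoders that compute one linear score per agent were studied for exact recovery by Gebhard et al. [9], by Hahn-Klimroth and Kaaser [10], and recently by Li et al. [15]. Approximate recovery is treated in [11]. All of these bounds have order $k\ln n$ and concern particular random designs.

The same decoders appear as linear probes in the study of superposition in neural networks, where measurements may have real coefficients. Ivanitskiy et al. [13] and Vompa [17] show that $O(k\ln n)$ measurements suffice with high probability. Garg, Kleinberg and Peng [8] show that about $k^2$ are necessary if *every* $k$-sparse vector must be decoded. Their worst-case bound does not apply to a random ground truth.

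Our construction descends from the coin-weighing schemes of Lindström [16] and of Cantor and Mills [4], in the Fourier form due to Bshouty [3]. Those schemes are triangular and are decoded by successive cancellation. We need a diagonal version. We also use Behrend's lattice points on a sphere [2], and the familiar idea of isolating agents with bit one in small groups, as in sparse-graph codes [14].

### 1.3 Our contribution

We determine the query complexity of weighted thresholding up to constant factors. To our knowledge, the upper bound is the first in which a single linear score per agent suffices with $O(k)$ pooled queries. For fixed accuracy it improves on [11] by a factor of order $\ln n$. The lower bound holds even for real measurement matrices. It shows that exact recovery by thresholding needs $\Omega(k\ln n)$ queries, so approximate and exact recovery have different orders for this algorithm. Finally, we find the sharp constant for nonnegative weights over all designs.

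*Outline.* Section 2 contains the model and the theorems. Section 3 contains the proofs. Section 4 discusses noise and open questions.

## 2 Model and Contribution

A design with $m$ queries is a matrix $A\in\mathbb N_0^{m\times n}$, and the results are $\hat\sigma=A\sigma$. The design is *simple* if it has no multi-edges, that is, if all entries are $0$ or $1$. Except in Theorem 2.4 and its proof, we assume $k=n^\theta$ for a fixed $\theta\in(0,1)$ and let $n\to\infty$.

### 2.1 Weighted Thresholding Algorithm

A *scheme* consists of a design, real weights $w_{ia}$ and thresholds $T_i$, all chosen before $\sigma$ is drawn.

> **I. Measure.** Each query $a$ sends $\hat\sigma_a$ to its members.
>
> **II. Decide.** Agent $i$ computes $\Psi_i=\sum_{a\ni i}w_{ia}\hat\sigma_a$. It outputs $1$ if $\Psi_i>T_i$ and $0$ otherwise.

The algorithm of [11] is the case $w_{ia}=1$. In every scheme $\Psi=M\sigma$ for an $n\times n$ matrix $M$ of rank at most $m$. By averaging, lower bounds for deterministic schemes also hold for random ones.

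### 2.2 Formal Results

We use the notion of recovery from [11].

**Definition 2.1.** A scheme achieves *$\varepsilon$-recovery* if it misclassifies at most $2\varepsilon\|\sigma\|_1$ agents. Let $m^\star(\varepsilon,\delta)$ be the least number of queries of a scheme that does so with probability at least $1-\delta$.

**Theorem 2.2.** *There are absolute constants $\varepsilon_0,\delta_0>0$ such that for every fixed $\delta\in(0,\delta_0]$ and every $\varepsilon=\varepsilon(n)\in[0,\varepsilon_0]$,*
$$m^\star(\varepsilon,\delta)=\Theta\big(k\min\{1/\varepsilon,\ \ln n\}\big).$$
*The implied constants depend only on $\theta$.*

The two main ingredients are the following.

**Theorem 2.3.** *Let $1/\ln n\le\varepsilon\le1$, and let $K$ be the power of two in $[k/\varepsilon,2k/\varepsilon)$. For large $n$ there is an explicit scheme on a simple design with at most $36k/(\theta\varepsilon)$ queries such that:*

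1. *no agent with bit zero outputs $1$, for any $\sigma$;*
2. *$\varepsilon$-recovery holds with probability $1-o(1)$;*
3. *one query contains all agents, and each agent is in exactly half of the other queries. These have size $n/2\pm K$, and exactly $n/2$ if $2K$ divides $n$.*

**Theorem 2.4.** *There are absolute constants $c,\delta_1,\Lambda_0>0$ such that the following holds for all $n$, $p$ and $\Lambda_0\le\Lambda\le\ln\min\{k,1/p\}$. Let $M\in\mathbb R^{n\times n}$ have rank $m$. If the estimate $(\mathbf 1\{(M\sigma)_i>T_i\})_{i\le n}$ makes at most $k/\Lambda$ errors with probability at least $1-\delta_1$, then $m\ge c\Lambda k$.*

Our last result concerns the expected number of errors, which is the quantity that the analysis in [11] estimates.

**Theorem 2.5.** *Fix $\varepsilon\in(0,1/2)$. The least number of queries of a scheme with nonnegative weights and at most $2\varepsilon k$ expected errors is*
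$$(2+o(1))(1-2\varepsilon)\,k\ln(n/k).$$
*It is attained with unit weights on a simple design.*

Thus, under this criterion and as $\varepsilon\to0$, no choice of degrees or multi-edges improves the constant $2$ of [11].

## 3 Formal Analysis

We first construct the design. We then prove Theorem 2.4 in two stages: low rank forces the scores to have bounded variance, and scores of bounded variance carry only $O(1)$ units of information per query. Nonnegative weights are treated last. Throughout, let
$$X_i=\sum_{j\ne i}M_{ij}\sigma_j,\qquad \alpha_i=\mathbb P(X_i+M_{ii}\le T_i),\qquad\beta_i=\mathbb P(X_i>T_i).$$
Thus $\alpha_i$ and $\beta_i$ are the error probabilities of agent $i$ given $\sigma_i=1$ and given $\sigma_i=0$.

### 3.1 Properties of the Pooling Scheme

We will split the agents into $K$ blocks. The next lemma lets $O(K)$ queries report one weighted sum for each block, with weights up to $K^{1/2-o(1)}$ and no interference between blocks. For $b,x\in\mathbb F_2^s$, let $\chi_b(x)=(-1)^{\langle b,x\rangle}$, and let $|b|$ be the Hamming weight.

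**Lemma 3.1.** *Let $K=2^{s-1}$ be large. There are a set $\mathcal B\subseteq\mathbb F_2^s$ of size $K$, an integer $Q=K^{1/2-o(1)}$, and functions $g_{b,z}:\mathbb F_2^s\to\{\pm1\}$ for $b\in\mathcal B$ and integers $|z|\le Q$, such that*
$$2^{-s}\sum_x\chi_{b'}(x)g_{b,z}(x)=\frac zQ\,\mathbf 1\{b=b'\}\qquad\text{for all }b,b'\in\mathcal B.$$

*Proof.* By Chebyshev's inequality, at least three quarters of all vectors satisfy $\big||b|-s/2\big|<\sqrt s$. Let $\mathcal B$ consist of $K$ of them.

Fix $b\in\mathcal B$. We run the Gilbert–Varshamov procedure inside the support of $b$. Start with the subspace $\{0,b\}$. As long as some vector supported in $\operatorname{supp}b$ has distance more than $2\sqrt s$ from the current subspace, add it to the span. All nonzero vectors of the final subspace have weight more than $2\sqrt s$. Its size is at least $2^{|b|}/(s+1)^{2\sqrt s}$. Hence it has a subspace $U_b\ni b$ of dimension $u=\lfloor s/2-3\sqrt s\log_2(s+1)\rfloor$. Put $Q=2^{u-1}$.

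Every $v\in U_b\setminus\{b\}$ satisfies $|v|=|b|-|b+v|<s/2-\sqrt s$. Therefore
$$U_b\cap\mathcal B=\{b\}.$$
The space $U_b^\perp$ has $2Q$ cosets. Let $g_{b,z}$ equal $\chi_b$ on $Q+z$ of them and $-\chi_b$ on the rest. Its Fourier coefficient at $b$ is $z/Q$. It is constant on the cosets, so its coefficients outside $U_b$ vanish. ∎

*Proof of Theorem 2.3.* Spread the agents evenly over $K$ blocks indexed by $\mathcal B$. Pad each block to size $L=2\lceil n/(2K)\rceil$ with dummy agents of bit zero. There are fewer than $2K$ dummies, and none if $2K$ divides $n$.

*Labels.* Let $r=2+\lceil\ln L/\ln Q\rceil$, so that $r\le2+2/\theta$ for large $n$. There are at least $(2Q)^r$ nonzero points in $\{-Q,\dots,Q\}^r$, and their squared norms take at most $rQ^2$ values. So some sphere $\|d\|^2=R$ contains at least $Q^{r-2}\ge L$ of them. Choose $L/2$ antipodal pairs on it, and use these points as distinct labels $d_j$ for the agents of each block.

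*Signed queries.* A signed query is a vector $h\in\{\pm1\}^{KL}$ with sum zero. We implement it by the two queries $\{j:h_j=1\}$ and $\{j:h_j=-1\}$, and we add one global query to the design. Agent $i$ belongs to exactly one of the two queries, say $a$, and
$$\langle h,\sigma\rangle=h_i\,(2\hat\sigma_a-\|\sigma\|_1).$$
Every linear combination of signed results and $\|\sigma\|_1$ is therefore an admissible score for every agent. Property 3 also follows.

For each coordinate $l\le r$ and each $x\in\mathbb F_2^s$, define a signed query $h^{l,x}$ as follows. In each antipodal pair $\{j,j'\}$ of block $b$, give $j$ the sign $g_{b,d_j(l)}(x)$ and give $j'$ the opposite sign. By Lemma 3.1,
$$Q\,2^{-s}\sum_x\chi_b(x)\langle h^{l,x},\sigma\rangle=\sum_{j\in\text{block }b}\sigma_jd_j(l).$$
So $D_b=\sum_{j\in\text{block }b}\sigma_jd_j$ is a linear function of the signed results.

Next, use the $K-1$ nonconstant rows of the $K\times K$ Walsh–Hadamard matrix as signed queries that are constant on blocks. Together with $\|\sigma\|_1$, they determine linearly the number $N_b$ of ones in each block. The total number of queries is less than $(4r+2)K\le36k/(\theta\varepsilon)$.

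*Scores.* Agent $i$ in block $b$ uses the threshold $1/2$ and the score
$$\Psi_i=2\langle d_i,D_b\rangle-(2R-1)N_b=\sum_{j\in\text{block }b}\sigma_j\big(1-\|d_i-d_j\|^2\big).$$
If $\sigma_i=0$, then $\Psi_i\le0$. If $i$ is the only agent of its block with bit one, then $\Psi_i=1$. So there are no false positives, and there are at most $\sum_bN_b\mathbf 1\{N_b\ge2\}$ errors.

Each agent shares its block with fewer than $n/K$ other real agents, so this sum has mean at most $k^2/K\le\varepsilon k$. Its terms are independent, so its variance is at most $\sum_b\mathbb EN_b^2=O(k)$. With probability $1-o(1)$ it is at most $\varepsilon k+k^{2/3}\le2\varepsilon\|\sigma\|_1$. ∎

### 3.2 The Influence of Other Agents

In this subsection and the next we assume the hypotheses of Theorem 2.4. Here $C$ is an absolute constant that may change from line to line. The symbol $o(1)$ denotes a quantity that tends to zero as $\delta_1\to0$ and $\Lambda_0\to\infty$, uniformly in everything else. Let $G$ be the event that there are at most $k/\Lambda$ errors. We may assume
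$$m\le10^{-5}\Lambda k.\tag{1}$$

Splitting the expected errors according to $G$ gives
$$p\sum_i\alpha_i\le k/\Lambda+\delta_1k+\sqrt k=o(k),\qquad(1-p)\sum_i\beta_i\le k/\Lambda+\delta_1n=o(n).\tag{2}$$
Hence $\alpha_i+\beta_i=o(1)$ on a set $V_1$ of $(1-o(1))n$ agents. For these agents $M_{ii}>0$, and we rescale the row and its threshold so that $M_{ii}=1$. Then
$$\mathbb P\big(X_i\in(T_i-1,T_i]\big)=1-o(1)\qquad(i\in V_1).\tag{3}$$
Let $H_i=\{j:|M_{ij}|\ge1\}$ be the set of *heavy* entries of row $i$. Note that $i\in H_i$.

**Lemma 3.2.** *For $i\in V_1$ we have $p|H_i|=o(1)$ and $p\sum_{j\notin H_i}M_{ij}^2\le2$.*

*Proof.* Choose $h=\min\{|H_i|-1,\lfloor1/(2p)\rfloor\}$ members of $H_i\setminus\{i\}$ and condition on all other bits. If the all-zero configuration puts $X_i$ inside the interval in (3), then every configuration with a single one puts it outside. So $X_i$ is outside with probability at least $\min\{(1-p)^h,\,hp(1-p)^{h-1}\}\ge hp/2$. Thus $hp=o(1)$, which gives the first claim.

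Let $D$ be the difference of two independent copies of $\sum_{j\notin H_i}M_{ij}\sigma_j$. Conditioning on suitable values of the heavy bits in (3) shows that $\mathbb P(|D|\ge1)=o(1)$. With $v=\mathbb ED^2$ we have $\mathbb ED^4\le3v^2+v$. If $v\ge2$, the Paley–Zygmund inequality would give $\mathbb P(D^2\ge v/2)\ge1/14$. Hence $v=2p(1-p)\sum_{j\notin H_i}M_{ij}^2<2$. ∎

A few columns may be heavy in many rows, since they may matter only outside $G$. Removing them gives a better bound.

**Lemma 3.3.** *There is $V_2\subseteq V_1$ with $|V_2|\ge0.9n$ and $p|H_i\cap V_2|\le100/\Lambda$ for all $i\in V_2$.*

*Proof.* Let $V'$ consist of the agents of $V_1$ that lie in at most $1/p$ of the sets $H_i$, $i\in V_1$. By Lemma 3.2, $|V'|=(1-o(1))n$. Let $E^-$ and $E^+$ be the sets of ordered pairs of distinct $i,j\in V'$ with $M_{ij}\le-1$ and $M_{ij}\ge1$, respectively.

Put $N=\sum_{(i,j)\in E^-}\sigma_i\sigma_j$ and $\mu=\mathbb EN=p^2|E^-|$. Each pair meets at most $4/p$ others, so $\mathbb EN^2\le\mu^2+6\mu$. Call $(i,j)\in E^-$ *effective* if $\sigma_i=\sigma_j=1$, no other member of $H_i$ has bit one, and $X_i-M_{ij}\le T_i$. By (3) and Lemma 3.2, this has probability $(1-o(1))p^2$. An effective pair makes $i$ a false negative, and distinct effective pairs have distinct $i$. By Cauchy–Schwarz,
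$$k/\Lambda\ \ge\ (1-o(1))\mu-\mathbb E[N\mathbf 1_{G^c}]\ \ge\ (1-o(1))\mu-\sqrt{\delta_1(\mu^2+6\mu)}.$$
Since $k/\Lambda\ge1$, it follows that $p^2|E^-|\le2k/\Lambda$.

For $E^+$, take an independent copy $\sigma'$ and put $N=\sum_{(i,j)\in E^+}\sigma'_i\sigma_j$. Call $(i,j)$ effective if $\sigma_i'=\sigma_j=1$, $\sigma$ vanishes on $H_i\setminus\{j\}$, and $X_i-M_{ij}>T_i-1$. Then $i$ is a false positive, and the same calculation gives $p^2|E^+|\le2k/\Lambda$.

Altogether $\sum_{i\in V'}p|H_i\cap V'|\le4n/\Lambda+pn\le5n/\Lambda$. Markov's inequality completes the proof. ∎

The heavy entries could still be huge, as they are in Section 3.1. We now show that (1) rules this out. The proof uses a leave-one-out bound on leverage scores, in the spirit of [5].

**Lemma 3.4.** *There is $V\subseteq V_2$ with $|V|\ge n/2$ and $p\sum_{j\in V}M_{ij}^2\le102$ for all $i\in V$.*

*Proof.* Say that a vector is *covered* by a list of vectors if it is a linear combination of them whose coefficients have Euclidean norm at most one. In any list $a_1,\dots,a_{N+1}$ of rank at most $m$, all but $2m$ vectors are covered by the others. To see this, let $P$ be the orthogonal projection onto the row space of the matrix with these columns. Then $a_l=\sum_{l'}P_{l'l}a_{l'}$. If $P_{ll}\le1/2$, solving for $a_l$ gives coefficients of squared norm $P_{ll}/(1-P_{ll})\le1$. Since $\operatorname{tr}P\le m$, at most $2m$ indices have $P_{ll}>1/2$.

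Draw $N=\lfloor\Lambda k/1000\rfloor$ independent uniform agents $j_1,\dots,j_N$ from $V_2$. By exchangeability and (1), the expected fraction of $j\in V_2$ whose column of $M$ is not covered by the sampled columns is at most $2m/(N+1)\le0.02$.

Fix $i\in V_2$. The sample meets $H_i$ with probability at most $1/9$, by Lemma 3.3. The sampled entries outside $H_i$ have expected sum of squares at most $\Lambda/450$, by Lemma 3.2. So $\sum_lM_{ij_l}^2\le\Lambda$ with probability at least $0.88$.

Consequently, for some sample there is a set $V$ of at least $0.8|V_2|$ agents whose columns are covered and whose rows satisfy this inequality. Cauchy–Schwarz gives $M_{ij}^2\le\Lambda$ for $i,j\in V$. Thus $p\sum_{j\in V}M_{ij}^2\le2+\Lambda\cdot100/\Lambda$. ∎

### 3.3 Thresholding with a Margin

*Outline.* We pass to a ground truth of about half the density, for which the thresholds can be lowered by a constant. We then perturb the results so that they carry only $O(m)+o(k)$ information, but still yield a short list containing many agents with bit one.

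*Formal derivation.* Fix the bits outside $V$ so that $G$ has conditional probability at least $1-\delta_1$, and absorb them into the thresholds. From now on $\sigma\in\{0,1\}^V$. The calculation (2) applies again. It gives $W\subseteq V$ with $|W|\ge(1-o(1))n/2$ on which (3) holds for the new instance.

For $i\in W$, Lemma 3.4 gives $\operatorname{Var}\Psi_i\le102$. Together with (3), this yields $\mathbb E(\Psi_i-T_i)^2\le C$. On $G$, at most $\|\sigma\|_1+k/\Lambda$ agents of $V$ output one. So by Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_G\sum_{i\in W}(\Psi_i-T_i)_+\Big]\le\sqrt{2k\cdot Cn}\le Cn\sqrt p.$$

Write $\sigma=\tau\vee\tau'$, where $\tau,\tau'$ are independent with i.i.d. $\mathrm{Be}(q)$ entries and $(1-q)^2=1-p$. Then $p/2\le q\le p$. Define
$$f_i(\tau)=\sum_{j\in V}M_{ij}\tau_j-\frac12\Big(T_i+q^2\sum_{j\in V}M_{ij}\Big).$$
We have $f_i(\tau)+f_i(\tau')=\Psi_i-T_i+R_i$, where $R_i=\sum_{j\in V}M_{ij}(\tau_j\tau'_j-q^2)$ satisfies $\mathbb ER_i^2\le102p$. For $i\in W$ we obtain
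$$\mathbb Ef_i(\tau)^2\le C,\qquad\mathbb E\Big[\mathbf 1\{\tau\vee\tau'\in G\}\sum_{i\in W}\big(f_i(\tau)+f_i(\tau')\big)_+\Big]\le Cn\sqrt p.\tag{4}$$
Moreover, $\mathbb P(f_i(\tau)<-2/3)^2\le\mathbb P(\Psi_i\le T_i-1)+\mathbb P(|R_i|>1/3)=o(1)$. Changing $\tau_i$ from zero to one adds $1$ to $f_i$. Hence
$$\mathbb P\big(f_i(\tau)\ge1/3\mid\tau_i=1\big)=1-o(1).\tag{5}$$

The second bound in (4) concerns pairs. A little side information turns it into a bound for $\tau$ alone. Let $t=\lceil e^{\Lambda/3}\rceil$, and note that $t=o(k)$.

**Lemma 3.5.** *There is a set $\mathcal A=\mathcal A(\tau)\subseteq W$, taking at most $2^t+1$ values, such that*
$$\mathbb E|W\setminus\mathcal A|=o(n)\qquad\text{and}\qquad\mathbb E\sum_{i\in\mathcal A}f_i(\tau)_+\le Cne^{-\Lambda/6}.$$

*Proof.* Call $\tau$ *reliable* if $\mathbb P_{\tau'}(\tau\vee\tau'\notin G)\le\sqrt{\delta_1}$. By Markov's inequality, this fails with probability at most $\sqrt{\delta_1}$. Draw independent copies $\tau^1,\dots,\tau^t$. The *witness* of $i$ is the first reliable copy with $f_i(\tau^l)\ge0$, if there is one.

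If $\tau$ is unreliable, put $\mathcal A=\emptyset$. Otherwise, let $\mathcal A$ contain each $i\in W$ that has no witness or whose witness $\tau^l$ satisfies $\tau\vee\tau^l\in G$. For any fixed copies, $\mathcal A$ takes at most $2^t+1$ values and $\mathbb P(i\notin\mathcal A)\le2\sqrt{\delta_1}$.

Now average over the copies. If $i\in\mathcal A$ has witness $\tau^l$, then $f_i(\tau)_+\le(f_i(\tau)+f_i(\tau^l))_+$. By (4), agents with a witness contribute at most $Ctn\sqrt p\le Cne^{-\Lambda/6}$ to the expected sum.

For the other case, let $\pi_i=\mathbb P(\tau\text{ reliable},\,f_i(\tau)\ge0)$. Agent $i$ has no witness with probability $(1-\pi_i)^t$. By (4) and Cauchy–Schwarz, this case contributes at most $C(1-\pi_i)^t\sqrt{\pi_i}\le C/\sqrt t$ per agent. Some choice of copies does at least as well as the average. ∎

The next lemma is an entropy version of the volume argument for packings. It needs no symmetry, which matters because only the upper tails of the scores are well controlled.

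**Lemma 3.6.** *Let $y\in\mathbb R^m$ be a random vector with finite support, let $\Phi_1,\Phi_2:\mathbb R^m\to\mathbb R$ be convex, and let $0<\lambda<1$. There is a random vector $Z$, independent of $y$, such that $\mathbb E\Phi_l(Z)\le\mathbb E\Phi_l(y)+1$ for $l=1,2$, and*
$$I\big(y;\,(1-\lambda)y+\lambda Z\big)\le m\ln(1/\lambda)+1.$$

*Proof.* Fix a ball that contains the support of $y$ in its interior. Consider the densities on this ball that have finite differential entropy $h$ and satisfy the two constraints. This class contains the law of $y$ plus sufficiently small uniform noise, and $h$ is bounded above on it. Choose $Z$ in the class with entropy within $1$ of the supremum. By convexity, the law of $Y=(1-\lambda)y+\lambda Z$ is also in the class. Therefore
$$I(y;Y)=h(Y)-h(\lambda Z)=h(Y)-h(Z)+m\ln(1/\lambda)\le1+m\ln(1/\lambda).\qquad∎$$

*Proof of Theorem 2.4.* Let $\mathcal S$ be the support of $\tau$. For every random set $\mathcal L\subseteq V$ and every $u\ge0$,
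$$u\,\mathbb E|\mathcal S\cap\mathcal L|\le I(\tau;\mathcal L)+q(e^u-1)\,\mathbb E|\mathcal L|.\tag{6}$$
This is the Donsker–Varadhan inequality, because $\exp\big(u|\mathcal S\cap\mathcal L|-q(e^u-1)|\mathcal L|\big)$ has mean at most one when $\tau$ and $\mathcal L$ are independent.

Since $M$ has rank $m$, all $f_i$ are affine functions of one linear image $y\in\mathbb R^m$ of $\tau$. We write $f_i(y)$ accordingly. Conditionally on each value of $\mathcal A$, apply Lemma 3.6 with
$$\Phi_1=\sum_{i\in\mathcal A}(f_i)_+,\qquad\Phi_2=\sum_{i\in W}|f_i|.$$
Take $Z$ independent of $\tau$ given $\mathcal A$, and put $Y=(1-\lambda)y+\lambda Z$. The entropy of $\mathcal A$ is at most $t$, so
$$I(\tau;\mathcal A,Z)\le t,\qquad I(\tau;\mathcal A,Y)\le t+1+m\ln(1/\lambda).$$
Define
$$\mathcal L=\{i\in\mathcal A:f_i(Y)\ge1/6\},\qquad\mathcal D=(W\setminus\mathcal A)\cup\{i\in W:\lambda|f_i(Z)|>1/12\}.$$
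By convexity and Lemma 3.5, $\mathbb E|\mathcal L|\le6\,\mathbb E\Phi_1(Y)\le Cne^{-\Lambda/6}$. By (4) and Lemma 3.5, $\mathbb E|\mathcal D|\le o(n)+C\lambda n$. Fix an absolute constant $\lambda\le1/4$ for which this is at most $n/20$. Then (6) with $u=1$ gives $\mathbb E|\mathcal S\cap\mathcal D|\le t+qn/10$.

If $i\in W\setminus\mathcal D$ and $f_i(y)\ge1/3$, then $f_i(Y)\ge1/4-1/12$, so $i\in\mathcal L$. By (5),
$$\mathbb E|\mathcal S\cap\mathcal L|\ge(1-o(1))qn/2-t-qn/10\ge k/6.$$
Finally, (6) with $u=\Lambda/6$ gives
$$\Lambda k/36\le t+1+m\ln(1/\lambda)+Ck.$$
For large $\Lambda_0$, this implies $m\ge\Lambda k/(40\ln(1/\lambda))$. ∎

### 3.4 Nonnegative Weights

We return to $k=n^\theta$ and to asymptotics as $n\to\infty$. The next lemma is the Chernoff calculation of [11], carried out on a design with more independence.

**Lemma 3.7.** *Let $k=n^{\theta+o(1)}$, $m=\Theta(k\ln n)$, and fix $\zeta\in(0,1)$. There is a random simple design with at most $m$ queries for which unit weights give, on average over the design,*
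$$\alpha_i\le e^{-(1-o(1))(1-\zeta)^2m/(2k)},\qquad\beta_i\le e^{-(1-o(1))\zeta^2m/(2k)}.$$

*Proof.* Let $B=\lceil k/\ln n\rceil$ and $\Delta=\lfloor m/B\rfloor$. In each of $\Delta$ batches, every agent joins one of $B$ queries uniformly at random. Set $T_i=(k/B+\zeta)\Delta$, and note that $M_{ii}=\Delta$.

If $k'$ other agents have bit one, then $X_i\sim\mathrm{Bin}(k'\Delta,1/B)$. We have $|k'-k|\le k^{2/3}$ except with probability $\exp(-n^{\Omega(1)})$. In that case the mean of $X_i$ is $k\Delta/B+o(\Delta)$, which is much larger than $\Delta$. The Chernoff bounds give the claim. ∎

*Proof of Theorem 2.2.* Let $\delta_0=\delta_1/2$ and $\varepsilon_0=1/(4\Lambda_0)$. Since $\|\sigma\|_1\le2k$ with probability $1-o(1)$, Theorem 2.4 applies with $\Lambda=\min\{1/(4\varepsilon),\ln k,\ln(1/p)\}$. This proves the lower bound.

For $\varepsilon\ge1/\ln n$, the upper bound is Theorem 2.3. Otherwise, use Lemma 3.7 with $\zeta=1/2$ and $m=16k\ln n$. Each agent then errs with probability at most $n^{-2+o(1)}$, so recovery is exact with probability $1-o(1)$. ∎

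*Proof of Theorem 2.5.* Put $\ell=\ln(1/p)$ and fix a small $\gamma>0$, which we send to zero at the end.

For the upper bound, let $\lfloor(2\varepsilon-\gamma)n\rfloor$ agents join no query and output zero. Apply Lemma 3.7 to the others, with $\zeta=1-\gamma$ and $m=2(1-2\varepsilon+\gamma)k\ell/(1-\gamma)^3$. They make $o(k)$ errors in expectation.

For the lower bound, note that $M\ge0$. By Markov's inequality, the set $V=\{i:\alpha_i\le1-\gamma,\ \beta_i\le p\ell\}$ has size at least $(1-2\varepsilon/(1-\gamma)-o(1))n$. Fix $i\in V$. Then $M_{ii}>0$, and we rescale so that $M_{ii}=1$.

Let $Z$ be a sub-sum of $X_i$ with $\mathbb P(Z>z)\le\gamma/2$. Since $\mathbb P(X_i>T_i-1)\ge\gamma$, we have $\mathbb P(X_i-Z>T_i-1-z)\ge\gamma/2$. Independence gives
$$\mathbb P(Z\ge z+1)\le2\beta_i/\gamma\le p^{1-o(1)}.\tag{7}$$

*Large entries.* Fewer than $h=\lceil p^{\gamma/4-1}\rceil$ off-diagonal entries of row $i$ exceed $\gamma$. Otherwise, take $Z$ over $h$ of them and $z=0$. Then $\mathbb P(Z>0)=o(1)$, while $\mathbb P(Z\ge1)\ge\mathbb P(\mathrm{Bin}(h,p)\ge\lceil1/\gamma\rceil)=\Omega(\sqrt p)$. This contradicts (7).

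*Small entries.* Let $a=1+\gamma+\gamma^{1/3}$. We claim that
$$p\sum_{j:\,M_{ij}\le\gamma}M_{ij}^2\ \le\ v^\star:=\frac{(1+\gamma)a^2}{2(1-2\gamma^{1/3})\ell}.$$
Otherwise, choose entries $c_j\in[0,\gamma]$ of the row with $v=p\sum c_j^2\in[v^\star,v^\star+p]$. Put $Z=\sum c_j\sigma_j$ and $z=\mathbb EZ+\gamma$. By Chebyshev's inequality, (7) applies.

Let $\mathbb Q$ make these bits independent with means $p_j=p(1+ac_j/v)$. Under $\mathbb Q$, the sum $Z$ has mean $\mathbb EZ+a$ and variance at most $v+\gamma a$. Hence $\mathbb Q(Z\ge z+1)\ge1-2\gamma^{1/3}$. By (7) and data processing,
$$D_{\rm KL}(\mathbb Q\|\mathbb P)\ge(1-2\gamma^{1/3}-o(1))\ell.$$
On the other hand, $p\le p_j=o(1)$, where the first inequality uses nonnegativity. Taylor's theorem therefore gives
$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le(1+o(1))\sum_j\frac{(p_j-p)^2}{2p}=(1+o(1))\frac{a^2}{2v}.$$
The two bounds contradict $v\ge v^\star$.

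*Rank.* Keep each agent of $V$ independently with probability $\rho=p^{1-\gamma/8}$. Then delete every agent whose row has an off-diagonal entry above $\gamma$ in a kept column. Since $\rho h=o(1)$, the remaining principal submatrix $M'$ satisfies
$$\mathbb E\operatorname{tr}M'=(1-o(1))\rho|V|,\qquad\mathbb E\|M'\|_F^2\le\rho|V|(1+\rho v^\star/p).$$
We use the standard inequality $(\operatorname{tr}M')^2\le\operatorname{rank}(M')\|M'\|_F^2$, as in [1]. Taking expectations and using $\rho v^\star/p\to\infty$, we find $m\ge(1-o(1))p|V|/v^\star$. Letting $\gamma\to0$ completes the proof. ∎

## 4 Discussion and Conclusion

The design of Theorem 2.3 escapes the Gaussian obstacle because its interference is one-sided. Other agents can lower a score by a large amount, but they can never raise it. The price is a false negative whenever two agents with bit one share a block, and this is the source of the factor $1/\varepsilon$. Theorem 2.4 shows that every threshold scheme pays either this factor or the logarithm.

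The upper bound extends to the noisy channel $S$ of [11] if multi-edges are allowed. Replace each edge by $\nu$ parallel edges, each read independently. Given $\sigma$, the result of query $a$ then has mean $\nu\big(S(0,1)|a|+(S(1,1)-S(0,1))\hat\sigma_a\big)$ and variance at most $\nu n/4$. An affine rescaling estimates $\hat\sigma_a$ with variance $O(n/\nu)$. Our weights are polynomial in $n$, and every noiseless score is at distance at least $1/2$ from its threshold. By Chebyshev's inequality and a union bound, a polynomial $\nu$ leaves all outputs unchanged with high probability. We make no claim about simple designs under noise. Even without noise, the construction needs very large $n$.

*Summary.* Weighted thresholding achieves $\varepsilon$-recovery with $\Theta(k\min\{1/\varepsilon,\ln n\})$ queries. For nonnegative weights and expected errors, the constant of [11] is optimal over all designs as $\varepsilon\to0$.

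Two questions remain open. The first is the optimal constant in front of $k/\varepsilon$, including whether simple designs must pay the factor $1/\theta$. The second is whether the sharp constant of Theorem 2.5 persists when the number of errors is bounded only with high probability.
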